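# On Common Random Numbers in Hit-and-Run Sampling: Synchronization in the Plane and Chaos in the Cube

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study two copies of the hit-and-run algorithm for the uniform distribution on a bounded convex region. The copies start at different points and share their random numbers: at each iteration both use the same direction and move to the same fraction of their chords. This is the coupling with which Schmeiser and Chen proposed to construct external control variates.

On every bounded convex region in the plane the two paths converge to each other almost surely, at an exponential rate for which we give a formula. They also converge on ellipsoids of every dimension. On cubes of sufficiently high dimension the sampler is chaotic. Its top Lyapunov exponent lies between two positive absolute constants. From any two distinct starting points, the long-run mean squared distance between the paths is at least a fixed fraction of the squared diameter.

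Consequently, on such cubes, a control variate that sees all the random numbers, but not the uniformly distributed starting point, leaves a fixed fraction of the variance of each coordinate at every iteration.

**Keywords:** common random numbers, control variates, damage spreading, Hilbert metric, hit-and-run, Lyapunov exponent, synchronous coupling.

## 1 Introduction

We ask whether the random numbers that drive a hit-and-run sampler eventually determine its position. The question comes from Section 7 of Schmeiser and Chen [1991]. To reduce the variance of an estimate of $\int h(x)f(x)\,dx$, they run a second chain for a tractable density. The two chains share their directions, and their signed distances are obtained by inverse transformation from the same uniform numbers. The method relies on the two paths being similar. The most favorable test of this idea gives both chains the same target, so that only the starting points differ.

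Control variates from coupled chains were later developed by Pinto and Neal [2001], Goodman and Lin [2009], and Piponi, Hoffman and Sountsov [2020]. Physicists call the failure of such couplings damage spreading. Bernard, Chanal and Krauth [2010] study it numerically for spin glasses and hard spheres.

For convex problems, earlier results point toward synchronization. Two reflected Brownian motions with common noise never move apart in a convex region; see Cranston and Le Jan [1990] and, for the rate of convergence in smooth planar domains, Burdzy, Chen and Jones [2006]. Hit-and-run also forgets its starting point rapidly in distribution [Lovász, 1999]. On the $k$-dimensional cube its spectral gap is at least of order $k^{-2}$ [Kook and Vempala, 2026].

The closest work is that of Bou-Rabee, Eberle and Oberdörster [2024], who find sharp contraction rates for this coupling when the target is normal. There each iteration applies a random orthogonal projection to the standardized difference of the two states. We know of no earlier result on this coupling for general convex regions, and of no log-concave target on which it was shown to fail.

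For uniform targets we prove that (a) the paths synchronize on every bounded planar convex region and on every ellipsoid, (b) on cubes of sufficiently high dimension infinitesimal perturbations grow at an exponential rate of order one per iteration, and (c) on those cubes the root mean squared distance between the paths is, in the long run, comparable to the diameter. Thus the contraction known for normal targets does not extend even to log-concave product densities.

Section 2 defines the coupled sampler. Section 3 treats planar regions and ellipsoids, and Section 4 treats the cube. Consequences for control variates are in Section 5, followed by discussion in Section 6. Three lemmas are proved in the appendices.

## 2 The Coupled Sampler

Let $S\subset R^k$, $k\ge2$, be bounded, open and convex, with uniform distribution $\phi$. For $x\in S$ and $d\neq0$, write $\{t: x+td\in S\}=(-a,b)$ and $L=a+b$. Inverse transformation of $u\in(0,1)$ gives the move

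$$F_{d,u}(x)=x+td,\qquad t=ub-(1-u)a. \tag{2.1}$$

**Algorithm 1**

step 0. Choose $X_0,Y_0\in S$, and set $n=1$.

step 1. Generate $d_n\sim N(0,I_k)$ and $u_n\sim U(0,1)$, independently of each other and of the past.

step 2. Set $X_n=F_{d_n,u_n}(X_{n-1})$ and $Y_n=F_{d_n,u_n}(Y_{n-1})$.

step 3. Increase $n$ by one, and return to step 1.

Normalizing $d_n$ does not change the move. Each path is therefore the sampler of Schmeiser and Chen with their Candidate Set I and acceptance probability one. We write $a_n,b_n,L_n,t_n$ for the quantities (2.1) at step $n$ of the $X$ path, and use primes for the $Y$ path. Distinct points remain distinct almost surely, since $d_n$ is almost surely not parallel to their difference.

We use the following standard facts. From every starting point, the law of $X_n$ converges to $\phi$ in total variation, and averages of $\phi$-integrable functions converge almost surely [Schmeiser and Chen, 1991, Theorems 4.2 and 4.3; Tierney, 1994]. If $X_0\sim\phi$, then $(X_{n-1},d_n,u_n)$ is stationary and ergodic. In that case $X_n$ is independent of $d_n$, because a move in any fixed direction preserves $\phi$.

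## 3 Synchronization in the Plane and on Ellipsoids

Let $k=2$, and let $D$ be the diameter of $S$. For $x\in S$ define

$$N_x(d)=\frac1a+\frac1b .$$

This is a norm in $d$, being the sum of the gauge of $S-x$ and its reflection. It is the infinitesimal form of the cross-ratio distance used by Lovász [1999]. For a unit vector $d$ put

$$\psi(x,d)=\log\frac{|\nabla N_x(d)|}{N_x(d)},\qquad \chi(S)=E\,\psi(X,d)-\log2, \tag{3.1}$$

where the gradient is in $d$, and $X\sim\phi$ is independent of the uniform direction $d$.

Given a unit direction $d$, use orthogonal coordinates $(y,z)$ with $z$ along $d$. Then $S=\{g_-(y)<z<g_+(y)\}$, where $g_+$ is concave and $g_-$ is convex. The map $F_{d,u}$ preserves $y$ and sends $S$ to the graph of $ug_++(1-u)g_-$. Let $q_{x,d}$ be the function of this form whose graph passes through $x$; it has $u=a/(a+b)$.

**Lemma 3.1** *For almost every $(x,d)$, the slope $s$ of $q_{x,d}$ at $x$ satisfies $\log\sqrt{1+s^2}=\psi(x,d)$. Moreover, $-\log2\le\chi(S)<0$.*

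**Proof:** For almost every $(x,d)$, both $g_\pm$ are differentiable at $y(x)$. Rotate the chord about $x$ toward the positive $y$ axis, and let a dot denote the derivative with respect to the angle. Differentiating the equations of the two endpoints gives $\dot b=bg_+'$ and $\dot a=ag_-'$. Hence

$$\frac{\dot N_x}{N_x}=-\frac{ag_+'+bg_-'}{a+b}=-s .$$

Since $|\nabla N_x|^2=N_x^2+\dot N_x^2$, the first claim follows, and $\psi\ge0$.

Let $R$ be the maximum of $N_x$ on the unit circle, attained at $d_0$. Then $N_x$ is $R$-Lipschitz, so $|\nabla N_x|\le R$. The unit ball of $N_x$ contains the disc of radius $1/R$, and their boundaries meet at $\pm d_0/R$. Its supporting lines there are perpendicular to $d_0$, so $N_x(d)\ge R|d\cdot d_0|$. Therefore $\psi(x,d)\le-\log|d\cdot d_0|$, with strict inequality when $d$ is nearly perpendicular to $d_0$. The right side has mean $\log2$. ■

**Theorem 3.1** *Let $S\subset R^2$ be bounded, open and convex. For any two distinct starting points,*

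$$\lim_{n\to\infty}\frac1n\log|X_n-Y_n|=\chi(S)<0\quad a.s.$$

**Proof:** Let $\theta_n$ be the angle between $d_n$ and $Y_{n-1}-X_{n-1}$. These angles are independent and uniform, and $E\log|\sin\theta_n|=-\log2$. Both new points lie on the graph of $q_{X_n,d_n}$. If $s_n$ is the difference quotient between them, then

$$|X_n-Y_n|=|X_{n-1}-Y_{n-1}|\,|\sin\theta_n|\sqrt{1+s_n^2}. \tag{3.2}$$

Let $\psi_r^+(x,d)$ and $\psi_r^-(x,d)$ be the supremum and infimum of $\log\sqrt{1+s^2}$ over difference quotients $s$ of $q_{x,d}$ between $y(x)$ and values of $y$ within distance $r$. Concavity of $g_+$ and $-g_-$ gives, for every $r$,

$$0\le\psi_r^\pm(x,d)\le\psi^*(x)\overset{def}{=}\log\Big(1+\frac{D}{\operatorname{dist}(x,\partial S)}\Big).$$

Since $\psi^*$ is integrable, $E\psi_r^\pm\to E\psi$ as $r\to0$. From any starting point $X_1$ has a density, so the averages of $\psi_r^\pm(X_n,d_n)$ converge almost surely to $E\psi_r^\pm$.

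We now combine local contraction with recurrence, as is usual for random maps (e.g. Baxendale [1991]). Fix $r,\epsilon>0$ with $\beta=\log2-E\psi_r^+-2\epsilon>0$, and put

$$M=\sup_{n\ge0}\sum_{m=1}^n\big(\psi_r^+(X_m,d_m)-E\psi_r^+-\epsilon\big),\qquad M'=\sup_{n\ge0}\sum_{m=1}^n\big(\log|\sin\theta_m|+\log2-\epsilon\big).$$

If $|X_0-Y_0|e^{M+M'}\le r$, then (3.2) and induction give $|X_n-Y_n|\le re^{-\beta n}$ for all $n$.

The variable $M'$ is finite, and its law does not depend on the starting points. The variable $M$ is at most $\psi^*(X_1)$ plus the corresponding supremum of sums beginning at $m=2$. This bound is almost surely finite for almost every value of $X_1$. From $X_0=x$, the density of $X_1$ at $x'$ is at most $(2\pi\operatorname{dist}(x,\partial S)|x-x'|)^{-1}$. These densities are uniformly integrable as $x$ ranges over a compact set $K\subset S$, so the laws of $M$ are tight. Hence there is $r_K>0$ such that, when $X_0\in K$ and $|X_0-Y_0|\le r_K$, the paths converge to each other with probability at least $1/2$.

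Next fix a closed disc $K_0\subset S$. Moves from $K_0$ with $1/4\le u\le3/4$ end in a fixed compact set $K\subset S$, on which $\psi^*$ is bounded. By (3.2), such a move with $|\sin\theta|$ small enough brings the two points within $r_K$, wherever the second point was. Thus the conditional probability that $|X_n-Y_n|\to0$ is bounded below at every visit of $X$ to $K_0$. There are infinitely many visits, so Lévy's zero-one law gives convergence almost surely.

Finally, for every $r$ the distance is eventually less than $r$. By (3.2), all limit points of $n^{-1}\log|X_n-Y_n|$ lie between $E\psi_r^--\log2$ and $E\psi_r^+-\log2$. Let $r\to0$. ■

High dimension alone does not prevent synchronization.

**Theorem 3.2** *If $S\subset R^k$ is an ellipsoid, then $|X_n-Y_n|\to0$ a.s. from any two starting points.*

**Proof:** After an affine map, $S$ is the unit ball and the direction has a density bounded below. Lift $x$ to $\hat x=(x,\sqrt{1-|x|^2})\in R^{k+1}$. Write $\hat x=(y,p)$, where $p$ is the component in the plane spanned by $d$ and the new axis. The move (2.1) replaces $p$ by $|p|\,(2u-1,\,2\sqrt{u(1-u)})$.

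For two lifted points $(y,p)$ and $(y',p')$, the new squared distance is therefore $|y-y'|^2+(|p|-|p'|)^2$. This does not exceed the old one. Since $|p|^2=1-|y|^2$, it is also at most $4|y-y'|\le8|\sin\theta|$, where $\theta$ is the angle between $d$ and the difference of the two states. Almost surely $\inf_n|\sin\theta_n|=0$. ■

## 4 Chaos in the Cube

Theorem 4.1 shows that the Lyapunov exponent is positive, and Theorem 4.2 shows that the paths stay far apart. Both rest on Lemma 4.2. In the proofs we scale the cube to $S=(0,k)^k$, which makes $t_n$ of order one. The letters $c$ and $C$ denote positive absolute constants, and $C_p$ depends only on $p$.

Coordinate $i$ is the *forward blocker* at step $n$ if it is the coordinate of $X_{n-1}+b_nd_n$ that equals $0$ or $k$. The *backward blocker* is defined in the same way from $X_{n-1}-a_nd_n$. We say that these coordinates *block*, with *speed* $|d_{n,i}|$.

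For a set $A$ of coordinates, the *run restricted to $A$* is Algorithm 1 on $(0,k)^A$ with the same data. The full run agrees with it until a coordinate outside $A$ blocks. A superscript $(i)$ indicates that coordinate $i$ has been omitted.

**Lemma 4.1** *Let $X_0\sim\phi$ and $p\ge1$. For $k$ large enough in terms of $p$:*

*(a) $EL_n^p\le E(L_n^{(i)})^p\le C_p$. Also $P(a_n\le r)=P(b_n\le r)\le r$ and $P(|t_n|\le r)\le3\sqrt r$.*

*(b) The speed of each blocker has density at most $Cre^{-r^2/2}$.*

*(c) $P(\sum_{n\le s}t_n^2<s^{0.99})\le C_ps^{-p}$ for all $s$.*

*(d) If $1\le m\le\min(s^{0.49},k/4)$, the probability that at most $m$ coordinates block in steps $1,\dots,s$ is at most $C_ps^{-p}+(18s^{-0.005})^m$.*

**Proof:** See Appendix A. ■

We treat two cases together. In both, $X_0\sim\phi$, and a perturbation evolves by $V_n=V_{n-1}+\Delta_nd_n$. The pair $(X_0,V_0)$ is independent of the random numbers.

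In the *tangent case*, $V_n=J_nV_{n-1}$, where $J_n$ is the derivative of $F_{d_n,u_n}$ at $X_{n-1}$. If $i$ and $j$ are the forward and backward blockers, then

$$\Delta_n=-u_n\frac{V_{n-1,i}}{d_{n,i}}-(1-u_n)\frac{V_{n-1,j}}{d_{n,j}}. \tag{4.1}$$

In the *two-path case*, $(X_0,Y_0)$ has any joint law with uniform marginals, $V_n=Y_n-X_n$, and $\Delta_n=t_n'-t_n$. A step is *matched* if the two paths have the same forward blocker and the same backward blocker. At a matched step, (4.1) holds exactly.

Near a vertex the cube is a cone, and dilations of a cone commute with the sampler. They produce $\Delta_n=\gamma t_n$, a perturbation with no tendency to grow. We discard it by measuring, on an interval $I$ of steps,

$$\rho(I)=\min_\gamma\Big(\sum_{n\in I}(\Delta_n-\gamma t_n)^2\Big)^{1/2}.$$

This increases with $I$, and

$$\rho(\{n-1,n\})=\frac{|t_{n-1}\Delta_n-t_n\Delta_{n-1}|}{(t_{n-1}^2+t_n^2)^{1/2}}. \tag{4.2}$$

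For a window length $T$, put $\rho_n=\rho((n-T,n])$. The *continuation from $n$* keeps $\Delta_1,\dots,\Delta_n$ and uses the recursion (4.1) afterward. Let $\rho_m^{[n]}$ denote $\rho_m$ computed for this continuation. It equals $\rho_m$ in the tangent case, and also in the two-path case if all steps in $(n,m]$ are matched.

**Lemma 4.2** *There is an absolute constant $T\ge2$ such that the following holds in both cases for all sufficiently large $k$. For each $n\ge T$ there are a random integer $\sigma(n)>n$ and a random $\Gamma_n\ge0$ with*

$$\rho^{[n]}_{\sigma(n)}\ge\rho_n\exp\Big(\frac{\sigma(n)-n}{T^2}-\Gamma_n\Big),\qquad \frac{\sigma(n)-n}{T^2}\le1+\Gamma_n,\qquad E\Gamma_n\le\frac1{4T^2}. \tag{4.3}$$

**Proof:** See Appendix B. ■

The reason for Lemma 4.2 is as follows. During one window, each coordinate that does not block acquires an independent, nearly normal perturbation of size $\rho_n$. This perturbation has no effect on the later path of $X$. In a later window about $\sqrt T$ of these coordinates reach the boundary, and each passes its perturbation to a step length. The result is larger by a power of $T$.

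**Lemma 4.3** *In the two-path case, for large $k$ and all $n\ge2$ and $\epsilon>0$,*

$$P\big(\text{step } n \text{ is unmatched and } \rho(\{n-1,n\})\le\epsilon\big)\le C\epsilon^{1/10}.$$

**Proof:** See Appendix C. ■

**Lemma 4.4** *In the two-path case, if $X_0\ne Y_0$ a.s. and $k$ is sufficiently large, then*

$$\liminf_{N\to\infty}\frac1N\sum_{n=1}^NE\Delta_n^2\ge c .$$

**Proof:** Suppose that $\rho_n=0$ for all $n\ge T$. Then $\Delta_n=\gamma t_n$ for all $n$ with a single $\gamma$, so $Y_n=w+(1+\gamma)X_n$ for a fixed vector $w$. Both paths are dense, so this affine map takes the closed cube onto itself. It is not the identity, and hence is the central reflection. Then $a_1'=b_1$, $b_1'=a_1$ and $t_1'=-t_1$, which forces $u_1=1/2$. Thus almost surely $\rho_{n_0}>0$ for some finite $n_0\ge T$.

Cut $[n_0,N)$ into intervals $[m,m')$, starting a new interval at each unmatched step. In one interval follow $m,\sigma(m),\sigma(\sigma(m)),\dots$. Apply the first inequality of (4.3) to the jumps that end before $m'$, and the second to the next jump. Since $\log\rho\le\rho^2$,

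$$\frac{m'-m}{T^2}\le1+\log^+\frac1{\rho_m}+\sum_{m\le n<m'}(\Gamma_n+\rho_n^2).$$

Let $\zeta_n=1+\log^+(1/\rho_n)$ at unmatched steps and $\zeta_n=0$ otherwise. Summing over the intervals gives

$$\liminf_{N\to\infty}\frac1N\sum_{T\le n<N}(\zeta_n+\Gamma_n+\rho_n^2)\ge\frac1{T^2}\quad a.s.$$

By Lemma 4.3 there is an absolute constant $K$ with $E\zeta_nI_{\{\zeta_n>K\}}\le1/(4T^2)$. Also $\zeta_nI_{\{\zeta_n\le K\}}\le Ke^{2K}\rho_n^2$. Fatou's lemma now yields

$$\liminf_{N\to\infty}\frac1N\sum_{T\le n<N}E\rho_n^2\ge\frac1{2T^2(1+Ke^{2K})}.$$

Finally, $\rho_n^2\le\sum_{n-T<m\le n}\Delta_m^2$. ■

**Theorem 4.1** *There are absolute constants $c,C,k_0$ such that, on the cube of dimension $k\ge k_0$ with $X_0\sim\phi$, the top Lyapunov exponent*

$$\chi_k=\lim_{n\to\infty}\frac1n\log\|J_n\cdots J_1\|$$

*satisfies $0<c\le\chi_k\le C$.*

**Proof:** By (4.1), $J_n=I-d_n\ell_n^\top$, where $|\ell_n|$ is at most the reciprocal of the smaller speed. Lemma 4.1(b) gives $E\log(1+|\ell_n|)\le C$, so $E\log^+\|J_n\|<\infty$. For a stationary ergodic sequence with this property, the limit exists almost surely and equals $\lim n^{-1}E\log\|J_n\cdots J_1\|$ [Furstenberg and Kesten, 1960].

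For the lower bound, take $V_0\sim N(0,I_k)$ independent of $X_0$. By Lemma 4.1(d), some coordinate $i$ blocks for the first time at a step $n\ge2$. At that step the numerator in (4.2) is the absolute value of a linear form in $V_0$ with a nonzero coefficient on $V_{0,i}$. Hence almost surely $\rho_{n_0}>0$ for some $n_0\ge T$.

Iterate $\sigma$ from $n_0$, and let $m$ be the first term that is at least $N$. By (4.3),

$$\log\rho_m\ge\log\rho_{n_0}+\frac{m-n_0}{T^2}-\sum_{T\le n<N}\Gamma_n .$$

By Fatou's lemma and Markov's inequality, $\liminf N^{-1}\sum_{T\le n<N}\Gamma_n\le1/(2T^2)$ with probability at least $1/2$. On that event $\limsup m^{-1}\log\rho_m\ge1/(2T^2)$. Now $|\Delta_n|\le(|V_n|+|V_{n-1}|)/|d_n|$ and $n^{-1}\log|d_n|\to0$. Since $\chi_k$ is constant, $\chi_k\ge1/(2T^2)$.

For the upper bound, let $\xi_N$ be an independent uniform unit vector, and define $\xi_{n-1}=J_n^\top\xi_n$. The vector $\xi_n$ is a function of $\xi_N$, $X_n$ and the later random numbers, so it is independent of $d_n$. Therefore $|\xi_{n-1}|\le|\xi_n|(1+|g_n|)(1+|\ell_n|)$ with $g_n$ standard normal, and $E\log|\xi_0|\le CN$. On the other hand, $E\log|\xi_0|\ge E\log\|J_N\cdots J_1\|+E\log|\xi_{N,1}|$. The last term is finite and does not depend on $N$. ■

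**Theorem 4.2** *There are absolute constants $c>0$ and $k_0$ such that, on the unit cube $(0,1)^k$ with $k\ge k_0$, any two distinct starting points give*

$$\liminf_{N\to\infty}\frac1N\sum_{n=1}^NE|X_n-Y_n|^2\ge ck .$$

**Proof:** We work in $(0,k)^k$, first in the two-path case with $X_0\ne Y_0$ a.s. Put $\delta_n^2=E|X_n-Y_n|^2/k^3$ and $\omega=\pi/k$. Let $H(x)=(\cos\omega x_i)_{i\le k}$ and $W_n=H(X_n)-H(Y_n)$. Then $E|W_n|^2\le\pi^2k\delta_n^2$.

Consider one step from $x$. The pair $(t^{(i)},L^{(i)})$ is independent of $d_i$, and both $|t|$ and $|t-t^{(i)}|$ are at most $L^{(i)}$. Moreover, $t=t^{(i)}$ unless $i$ blocks, in which case $\sin\omega x_i\le\omega L^{(i)}|d_i|$. Since $E(td_i\mid x)=E((t-t^{(i)})d_i\mid x)$, Taylor's formula gives

$$\big|E\big(H_i(x+td)-H_i(x)\mid x\big)\big|\le\tfrac32\omega^2E\big((L^{(i)})^2\mid x\big).$$

The conditional mean increment of $H$ therefore has mean squared norm at most $Ck^{-3}$. Expanding $|W_n|^2$ and using the Cauchy–Schwarz inequality,

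$$E|W_n-W_{n-1}|^2\le E|W_n|^2-E|W_{n-1}|^2+C\delta_{n-1}/k. \tag{4.4}$$

Write $s_i=\sin\omega X_{n-1,i}$ and $s_i'=\sin\omega Y_{n-1,i}$. Taylor's formula also gives

$$W_{n,i}-W_{n-1,i}=\omega\Delta_nd_{n,i}s_i+\omega t_n'd_{n,i}(s_i'-s_i)+O\big(\omega^2(t_n^2+t_n'^2)d_{n,i}^2\big).$$

The average $k^{-1}\sum_id_{n,i}^2s_i^2$ has mean $1/2$ and variance $O(1/k)$. The average $k^{-1}\sum_id_{n,i}^2(s_i'-s_i)^2$ has second moment at most $12\pi^2\delta_{n-1}^2$. Solve for the first term on the right, square, and sum over $i$. Lemma 4.1(a) and the Cauchy–Schwarz inequality give

$$E\Delta_n^2\le C\big(kE|W_n-W_{n-1}|^2+\delta_{n-1}+k^{-1/2}\big). \tag{4.5}$$

Substitute (4.4) and average over $n$. The telescoping term vanishes in the limit, because $|W_n|^2\le4k$. By Lemma 4.4, for large $k$ the lower limit of the averages of $\delta_n$ is at least a positive absolute constant. Jensen's inequality gives the same for $\delta_n^2$.

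Now take distinct deterministic starting points and $\epsilon>0$. For some $m$, each of $X_m$ and $Y_m$ can be made exactly uniform by redrawing it on an event of probability at most $\epsilon$. The new draws can be taken independent and absolutely continuous, so the points remain distinct. This changes each later $\delta_n^2$ by at most $2\epsilon$. Apply the case already proved and let $\epsilon\to0$. ■

## 5 External Control Variates

Let $X_0\sim\phi$. An *external control* is a square-integrable function $Z$ of the random numbers $(d_n,u_n)_{n\ge1}$ and of auxiliary variables independent of these and of $X_0$. Any square-integrable statistic of an independently started control chain qualifies, whatever its target.

Take $Y_0\sim\phi$ independent of $X_0$. Given the random numbers, the two paths are independent and identically distributed. Hence every bounded statistic $G$ of the path satisfies

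$$Var(G(X)-Z)\ge E\,Var\big(G(X)\mid(d_n,u_n)_{n\ge1}\big)=\tfrac12E\big(G(X)-G(Y)\big)^2, \tag{5.1}$$

with equality when $Z$ is the conditional mean of $G(X)$. For $G(X)=X_{n,1}$, the right side tends to zero on the regions of Section 3.

**Corollary 5.1** *There are absolute constants $c>0$ and $k_0$ such that the following hold on the cube of dimension $k\ge k_0$, with $X_0\sim\phi$.*

*(a) For every $n$ and every external control $Z$, $Var(X_{n,1}-Z)\ge c\,Var(X_{n,1})$.*

*(b) Let $h(x)=x_1-E(X_{1,1}\mid X_0=x)$ and $\hat\theta_N=N^{-1}\sum_{n=0}^{N-1}h(X_n)$. For all external controls $Z_N$,*

$$\liminf_{N\to\infty}\frac{Var(\hat\theta_N-Z_N)}{Var(\hat\theta_N)}\ge c .$$

**Proof:** (a) Use the unit cube, where $Var(X_{n,1})=1/12$. By symmetry the right side of (5.1) is $v_n=E|X_n-Y_n|^2/(2k)$. Conditioning only on the random numbers after step 1 gives $v_{n-1}$, so $v_n\le v_{n-1}$. The two-path case of Theorem 4.2 therefore bounds every $v_n$ below.

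(b) The ratio is scale invariant, so use $(0,k)^k$. As in the proof of Theorem 4.2, $h(x)=-E((t-t^{(1)})d_1\mid x)$, where $d_1$ is the first component of the direction. Given the direction and the other coordinates, coordinate 1 blocks with probability at most $2L^{(1)}|d_1|/k$. Thus $Eh^2\le C/k$.

Up to a term bounded in $N$, the sum $N\hat\theta_N$ is the martingale with increments $t_nd_{n,1}+h(X_{n-1})$. Hence $\limsup N\,Var(\hat\theta_N)\le C$. The difference of these increments for the two paths has second moment at least

$$E\Delta_n^2d_{n,1}^2-C/k=E\big(\Delta_n^2|d_n|^2/k\big)-C/k\ge E\Delta_n^2-Ck^{-1/2}.$$

Now apply Lemma 4.4 and (5.1). ■

## 6 Discussion

Theorem 4.2 shows that, for large $k$, this coupling is not a strict contraction in mean for any metric that induces the usual topology on the closed cube. The choice of directions matters here. With coordinate directions on the same cube, the two paths coincide as soon as every coordinate has been updated.

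Corollary 5.1 concerns controls that do not use $X_0$. Some such restriction is necessary, since $X_0$ and the random numbers together determine the whole path. Part (b) is proved only for the stated integrand.

Our constants are crude, and the dimension $k_0$ obtained from the proof is enormous. The least dimension in which some convex region fails to synchronize is finite and at least three, but we have not determined it. We also do not know whether Theorem 3.1 extends to all planar log-concave densities.

## Appendix A: Proof of Lemma 4.1

Let $U$ be uniform on $(0,k)$ and let $g$ be an independent standard normal. Then

$$1-\frac rk\le P\big(U+rg\in(0,k)\big)=E\Big(1-\frac{r|g|}k\Big)_+\le\Big(1+\frac r{2k}\Big)^{-1}. \tag{A.1}$$

For the last inequality use $E\min(1,|g|)>1/2$ when $r\le k$, and bound the normal density by $0.4$ when $r>k$.

(a) The probability $P(b>r)$ is the $k$th power of the probability in (A.1). The upper bound gives $P(b^{(i)}>r)\le(1+r/(4j))^{-j}$ for $j\le k/2$, and $a^{(i)}$ has the same law. This bounds the moments. The lower bound gives $P(b\le r)\le r$. Finally, $P(|t|\le r)\le P(L\le\sqrt r)+2\sqrt r$.

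(b) Given the direction and the other coordinates, $i$ is the forward blocker with probability at most $b^{(i)}|d_i|/k$. Sum over $i$, using the independence of $b^{(i)}$ and $d_i$. The backward blocker is symmetric.

(c) We may assume $s\ge2$. Put $\epsilon=s^{-0.004}$, $q(y)=P(y+\epsilon g\in(0,k))$, and $Q(x)=\prod_iq(x_i)=P(b>\epsilon\mid x)$. Note that $q\ge1/3$. With $\theta=\log_3(1/\epsilon)$, convexity gives $q^{-\theta}\le1+3(1-q)/(2\epsilon)$. By (A.1),

$$EQ(X_0)^{-\theta}\le\Big(1+\frac3{2k}\Big)^k<5 .$$

For $j=250p$ it follows that $P(Q(X_0)\le3^{-j})\le5\epsilon^j=5s^{-p}$. Except with probability $10s^{-p}$, at least half of the $s$ steps therefore begin where $Q>3^{-j}$.

When $b>\epsilon$, at least one third of the chord has $|t|\ge\epsilon/2$. By Azuma's inequality, except with a further probability exponentially small in $s$, at least $3^{-j-1}s/4$ steps have $|t_n|\ge\epsilon/2$. Then $\sum t_n^2\ge3^{-j-1}s^{0.992}/16$, which exceeds $s^{0.99}$ for large $s$.

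(d) We use a subsampling argument in the manner of Clarkson and Shor [1989]. Let $\mathcal E$ be the event that at most $m$ coordinates block and $\sum_{n\le s}t_n^2\ge s^{0.99}$. Let $A$ consist of the first $\lceil k/2\rceil$ coordinates. By exchangeability and $m\le k/4$, given $\mathcal E$ all blockers lie in $A$ with probability at least $3^{-m}$.

In that case the $t_n$ are those of the run restricted to $A$, and $X_{0,i}+\sum_{n\le s}t_nd_{n,i}\in(0,k)$ for each $i\notin A$. There are at least $k/3$ such events, and they are independent given the restricted run. By (A.1),

$$P(\mathcal E)\le3^m\Big(1+\frac{s^{0.495}}{2k}\Big)^{-k/3}\le3^m\Big(1+\frac{s^{0.495}}{6m}\Big)^{-m}\le(18s^{-0.005})^m .$$

Add the bound in (c). ■

## Appendix B: Proof of Lemma 4.2

Both cases are preserved by a shift of time, so take $n=T$, with $T$ large and even. After step $T$, the symbols $\Delta_m$ and $\rho$ refer to the continuation. An event is *negligible* if, for each $p$, its probability is at most $C_pT^{-p}$ once $k$ is large in terms of $p$ and $T$. On $\{\rho_T=0\}$ we take $\sigma=T+1$ and $\Gamma=0$.

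**1. Independent perturbations.** Let $B$ be the set of coordinates that block in steps $1,\dots,T$, counting both paths in the two-path case. Then $|B|\le4T$. In $R^T$ write

$$(\Delta_1,\dots,\Delta_T)=\gamma\,(t_1,\dots,t_T)+\rho_Tw,$$

where $w$ is a unit vector orthogonal to $(t_1,\dots,t_T)$. If $\rho_T=0$, choose $w$ as a fixed measurable function of the $t_m$. Put $g_i=(d_{1,i},\dots,d_{T,i})$ and $z_i=w\cdot g_i$.

Let $\mathcal G$ be generated by $X_0$, $V_0$, all $u_m$, the $d_m$ with $m>T$, the set $B$, the $g_i$ for $i\in B$, and the $g_i-z_iw$ for $i\notin B$.

The event $\{B=A\}$ says that every member of $A$ blocks in the run restricted to $A$, and that no $i\notin A$ would shorten a chord of that run. Given the restricted run and the initial values, the latter requirement is a separate condition on each of the independent normal vectors $g_i$. Therefore, given $\mathcal G$, the $z_i$ with $i\notin B$ are independent. Each is a standard normal conditioned on a $\mathcal G$-measurable set, whose normal measure we call $p_i$. Its conditional density is at most $1/(p_i\sqrt{2\pi})$.

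Because $w$ is orthogonal to $(t_1,\dots,t_T)$, the point $X_T$ is $\mathcal G$-measurable. So are all the $t_m$ and the entire later path of $X$. On the other hand,

$$V_{T,i}=\rho_Tz_i+(\text{a }\mathcal G\text{-measurable term}),\qquad i\notin B .$$

Suppose $i\notin B$ first blocks $X$ at step $m>T$. By induction in (4.1), no earlier $\Delta$ depends on $z_i$. Furthermore, $\Delta_m$ is affine in $z_i$ with

$$\Big|\frac{\partial\Delta_m}{\partial z_i}\Big|\ge\frac{\min(u_m,1-u_m)}{|d_{m,i}|}\,\rho_T. \tag{B.1}$$

**2. Few coordinates are strongly conditioned.** Run the first $T$ steps without coordinate $i$, obtaining $w^{(i)}$. Let $\hat p_i$ be the conditional probability that $i\notin B$, given $X_0$, $V_0$, the data of that run, and the component of $g_i$ orthogonal to $w^{(i)}$. On $\{i\notin B\}$ the two runs agree and $\hat p_i=p_i$. For $\epsilon\le1/2$ we have $\hat p_iI_{\{\hat p_i\le\epsilon\}}\le2\epsilon(1-\hat p_i)$. Hence

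$$P(i\notin B,\ p_i\le\epsilon\mid X_0,V_0)\le2\epsilon\,P(i\in B\mid X_0,V_0). \tag{B.2}$$

Call $i$ *free* if $i\notin B$ and $p_i>1/2$. Let $R=T^{0.51}$. Call $i$ *far* if $X_{0,i}$ is more than $R$ from $\{0,k\}$, and in the two-path case $Y_{0,i}$ is also. By a binomial tail bound, the event that more than $8R$ coordinates are not far is negligible.

If $i$ blocks $X$ by step $T$, then the distance from $X_{0,i}$ to $\{0,k\}$ is at most

$$M_i=\max_{m\le T}\Big(\Big|\sum_{l<m}t_l^{(i)}d_{l,i}\Big|+L_m^{(i)}|d_{m,i}|\Big).$$

This variable is independent of $X_{0,i}$. Doob's inequality, applied given the restricted run, and Lemma 4.1(a) give $EM_i^p\le C_pT^{p/2}$ for $p\ge2$. The expected number of far coordinates that block $X$ by step $T$ is thus at most

$$\sum_i\frac2kE(M_i-R)_+\le C_pT^{p/2}R^{1-p}=C_pT^{0.51-0.01p}.$$

The same holds for $Y$. Together with (B.2) at $\epsilon=1/2$, this shows that outside a negligible event every far coordinate is free. Then at most $8R$ coordinates are not free.

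**3. Growth outside a negligible event.** Let $s$ be the least multiple of $T/2$ above $T^{1.06}$. By Lemma 4.1(d), outside a negligible event more than $T^{0.519}$ coordinates block $X$ in $(T,T+s]$. Call a step an *arrival* if a free coordinate blocks $X$ there for the first time. At most two coordinates block at each step, so there are at least $4\sqrt T$ arrivals in this interval.

Whether a step $m>T$ is an arrival is determined before $u_m$ is drawn. Hence, outside a negligible event, at least $\sqrt T$ of these arrivals have $1/4\le u_m\le3/4$.

Divide $(T/2,T+s]$ into segments of length $T/2$. By Lemma 4.1(a)–(c), outside a negligible event all speeds in $(T,T+s]$ are at most $T^{0.01}$, and every segment has

$$T^{0.98}\le\sum t_m^2\le T^{1.02}.$$

All these properties are $\mathcal G$-measurable. Assume that they hold.

Some segment $I^+$ after step $T$ contains $r\ge T^{0.43}$ arrivals with $1/4\le u_m\le3/4$. Choose the first such segment. Let $I^-$ be the segment before it, and let $\gamma^-$ be the minimizer in $\rho(I^-)$. Select one newly blocking free coordinate at each of the $r$ arrivals. Condition on $\mathcal G$ and on all unselected $z_i$. This fixes $\gamma^-$.

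Reveal the selected $z_i$ in order of arrival. Each has density less than one, and the slope in (B.1) is at least $T^{-0.01}\rho_T/4$. At each arrival, therefore,

$$|\Delta_m-\gamma^-t_m|\ge T^{-0.01}\rho_T/16$$

with conditional probability at least $1/2$. Except with probability $e^{-r/8}$, this occurs at least $r/4$ times.

Let $I=I^-\cup I^+$, and let $\gamma^*$ be the minimizer in $\rho(I)$. Orthogonality on $I^-$ gives $|\gamma^*-\gamma^-|(\sum_{I^-}t_m^2)^{1/2}\le\rho(I)$. Consequently

$$\frac{\sqrt r\,T^{-0.01}\rho_T}{32}\le\Big(\sum_{m\in I^+}(\Delta_m-\gamma^-t_m)^2\Big)^{1/2}\le(1+T^{0.02})\rho(I).$$

Thus $\rho(I)\ge T^{0.185}\rho_T/64\ge e\rho_T$. Let $\sigma$ be the last step of $I$, and let $\Gamma=0$. Since $\sigma-T\le s\le T^2$, the first two inequalities of (4.3) hold. We have defined $\sigma$ and $\Gamma$ except on a negligible event $\mathcal N\subset\{\rho_T>0\}$.

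**4. The exceptional event.** Let $\tau$ be the first step after $T$ at which a coordinate outside $B$ blocks $X$, and let $i^*$ be the least such coordinate. Both are $\mathcal G$-measurable. Lemma 4.1(d) with $m=4T$ gives $P(\tau>T+j)\le Cj^{-4}$ for all $j\ge T^3$. Hence $E\tau^2\le CT^6$.

Let $v_m$ be the larger of the two speeds at step $m$, and put

$$f_m=\log^+\frac{v_m\,(t_{m-1}^2+t_m^2)^{1/2}}{\min(u_m,1-u_m)\,|t_{m-1}|}.$$

By (4.2), (B.1) and the density bound for $z_{i^*}$, on $\{\rho_T>0\}$ we have

$$P\big(\rho_\tau\le\epsilon\,p_{i^*}e^{-f_\tau}\rho_T\mid\mathcal G\big)\le\epsilon\qquad\text{for all }\epsilon>0 .$$

Lemma 4.1 gives $Ef_m^4\le C$, so

$$Ef_\tau^2\le C\sum_mP(\tau=m)^{1/2}\le C(E\tau^2)^{1/2}\le CT^3 .$$

Summing (B.2) over $i$ gives $P(p_{i^*}\le\epsilon)\le8T\epsilon$ for $\epsilon\le1/2$, so $E\log^2p_{i^*}\le CT$. It follows that

$$\Gamma^*=\frac{\tau-T}{T^2}+\log^+\frac{\rho_T}{\rho_\tau}$$

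has second moment at most $CT^6$ on $\{\rho_T>0\}$.

On $\mathcal N$ take $\sigma=\tau$ and $\Gamma=\Gamma^*$. The first two inequalities of (4.3) then hold by definition. Since $P(\mathcal N)\le CT^{-12}$, the Cauchy–Schwarz inequality gives $E\Gamma\le CT^{-3}$. Fix $T$ so large that this is at most $1/(4T^2)$, and then take $k$ large. ■

## Appendix C: Proof of Lemma 4.3

By symmetry it suffices to treat the event that the forward blockers differ. Let $0<\epsilon\le1/2$ and $\gamma=t_{n-1}'/t_{n-1}$. By (4.2),

$$\rho(\{n-1,n\})=\frac{|t_{n-1}|\,|t_n'-\gamma t_n|}{(t_{n-1}^2+t_n^2)^{1/2}}. \tag{C.1}$$

Condition on the past and on the signs of the components of $d_n$, and drop the subscript $n$. Then $b=\min_is_i/|d_i|$ and $b'=\min_is_i'/|d_i|$, where $s_i$ and $s_i'$ are fixed distances to faces.

Suppose first that $\gamma>0$, and put $\beta_i=\min(\gamma s_i,s_i')/|d_i|$. If the forward blockers differ and $|\log(\gamma b/b')|\le\epsilon$, then the two smallest $\beta_i$ are within a factor $e^\epsilon$.

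Let $\theta_i$ be the value of $|d_i|$ at which $\beta_i$ equals $\min_{j\ne i}\beta_j$. It is independent of $|d_i|$, and $\sum_iP(|d_i|>\theta_i)=1$. The event just described requires $\theta_i<|d_i|\le e^\epsilon\theta_i$ for some $i$. The normal hazard rate at $\theta\ge0$ is at most $1+\theta$. Hence, for $\theta\le\epsilon^{-1/4}$,

$$P(\theta<|d_i|\le e^\epsilon\theta)\le4\sqrt\epsilon\,P(|d_i|>\theta).$$

If instead $|d_i|>\theta_i>\epsilon^{-1/4}$, then $i$ is the forward blocker of one of the paths and has speed above $\epsilon^{-1/4}$. Sum over $i$, remove the conditioning, and use Lemma 4.1(b). We find that, except with probability $C\sqrt\epsilon$, different forward blockers imply

$$|b'-\gamma b|\ge\epsilon b'/2 .$$

This inequality is automatic when $\gamma\le0$.

The quantity $t_n'-\gamma t_n$ is affine in $u_n$ and equals $b'-\gamma b$ at $u_n=1$. Its absolute value is therefore at least $\epsilon|b'-\gamma b|$, except with probability $4\epsilon$. By Lemma 4.1(a), except with probability $C\sqrt\epsilon$ we also have $b'\ge\epsilon$, $|t_{n-1}|\ge\epsilon$ and $(t_{n-1}^2+t_n^2)^{1/2}\le1/\epsilon$. Then (C.1) is at least $\epsilon^5/2$, which proves the lemma. ■

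## References

[1] Baxendale, P. H. (1991), "Statistical Equilibrium and Two-Point Motion for a Stochastic Flow of Diffeomorphisms," in *Spatial Stochastic Processes*, Birkhäuser, Boston, pp. 189–218.

[2] Bernard, E. P., Chanal, C. and Krauth, W. (2010), "Damage Spreading and Coupling in Markov Chains," arXiv:1010.1195.

[3] Bou-Rabee, N., Eberle, A. and Oberdörster, S. (2024), "Ballistic Convergence in Hit-and-Run Monte Carlo and a Coordinate-free Randomized Kaczmarz Algorithm," arXiv:2412.07643.

[4] Burdzy, K., Chen, Z.-Q. and Jones, P. (2006), "Synchronous Couplings of Reflected Brownian Motions in Smooth Domains," *Illinois Journal of Mathematics 50*, pp. 189–268.

[5] Clarkson, K. L. and Shor, P. W. (1989), "Applications of Random Sampling in Computational Geometry, II," *Discrete and Computational Geometry 4*, pp. 387–421.

[6] Cranston, M. and Le Jan, Y. (1990), "Noncoalescence for the Skorohod Equation in a Convex Domain of $R^2$," *Probability Theory and Related Fields 87*, pp. 241–252.

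[7] Furstenberg, H. and Kesten, H. (1960), "Products of Random Matrices," *Annals of Mathematical Statistics 31*, pp. 457–469.

[8] Goodman, J. B. and Lin, K. K. (2009), "Coupling Control Variates for Markov Chain Monte Carlo," *Journal of Computational Physics 228*, pp. 7127–7136.

[9] Kook, Y. and Vempala, S. S. (2026), "Spectral Gaps of Hit-and-Run and Coordinate Hit-and-Run," arXiv:2608.16878.

[10] Lovász, L. (1999), "Hit-and-Run Mixes Fast," *Mathematical Programming 86*, pp. 443–461.

[11] Pinto, R. L. and Neal, R. M. (2001), "Improving Markov Chain Monte Carlo Estimators by Coupling to an Approximating Chain," Technical Report 0101, University of Toronto, Department of Statistics.

[12] Piponi, D., Hoffman, M. D. and Sountsov, P. (2020), "Hamiltonian Monte Carlo Swindles," *Proceedings of AISTATS 2020*.

[13] Schmeiser, B. and Chen, M.-H. (1991), "On Random-Direction Monte Carlo Sampling for Evaluating Multidimensional Integrals," Technical Report 91-39, Purdue University, Department of Statistics.

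[14] Tierney, L. (1994), "Markov Chains for Exploring Posterior Distributions," *Annals of Statistics 22*, pp. 1701–1728.
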